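# Curvature at Minimal Size: Gradient Descent Fits Every Corpus with a Transformer of Near-Linear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact formulas and upper bounds are known for the Hessian of a Transformer block, but a convergence guarantee also needs curvature from below. For general labels, existing lower bounds require either well-spread data or a layer at least as wide as the number of samples. We remove both requirements. For an arbitrary corpus of $N$ tokens over a vocabulary of size at most $\sqrt{N/\log N}$, we consider a causal post-norm GELU Transformer of depth $O(\log N)$ and width $O(\sqrt N\log^{3/2}N)$. At Gaussian initialization, the Gauss–Newton matrix of the observed logits has maximal rank and a spectral gap. With a mirrored initialization and a polynomial logit scale, gradient descent on all weights brings the next-token loss within $\delta$ of the entropy of the corpus in $\mathrm{poly}(N/\delta)$ steps. The blocks hold $O(N\log^4N)$ parameters at every context length, which is optimal up to logarithmic factors for weights of logarithmic precision.

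## 1 Introduction

The Hessian is studied mainly to understand when and why training succeeds. Ormaniec et al. [21] computed it for self-attention. Petrov et al. [23] computed it for a complete post-norm block and bounded its spectral norm, with step sizes and convergence rates as the intended application. An upper bound identifies safe step sizes, but it cannot show that descent makes progress. For that one needs a lower bound on the Gauss–Newton term.

The relevant model size is suggested by experiments, in which trained language models store a few bits per parameter [2, 19]. A model with about $N$ parameters should therefore be able to fit $N$ tokens. At the usual aspect ratio and moderate depth, its width is about $\sqrt N$. Convergence theory reaches this width for random inputs. Text is far from random, since its contexts share prefixes and may differ in one distant token. For worst-case inputs, the analyses we know require a layer of width at least $N$, even without attention.

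We show that width $\sqrt N$ suffices for every corpus, up to logarithmic factors. Our contributions are the following.

1. **Private directions.** After $O(\log N)$ random blocks, each context has a direction along which its hidden state is large and all other hidden states are small (Theorem 4). This holds although there are far more contexts than dimensions.

2. **Two-sided curvature bounds.** The Gauss–Newton term has a spectral gap at width $O(\sqrt N\log^{3/2}N)$ (Theorem 5). The first two derivatives of the whole network are polynomially bounded (Theorem 6).

3. **Global convergence at near-minimal size.** Gradient descent approaches the entropy of any corpus in polynomial time (Theorem 8). The parameter count is optimal up to logarithms (Proposition 9).

4. **Networks without attention.** The same width suffices for residual networks on arbitrary polynomially separated inputs (Corollary 10).

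The curvature bounds hold for independent Gaussian weights. The convergence theorem also uses zero initial logits and a large logit scale, as earlier near-minimal-size results for random data do [6, 9].

## 2 Related Work

**Transformer Hessians and training.** Besides [21, 23], Dong et al. [10] quantify the block structure of Hessians of shallow networks. Wu et al. [30] prove convergence for a shallow Transformer under quadratic overparameterization. Arda et al. [4] treat shallow Transformers under an assumption on the target function. Barboni et al. [5] and Herty and Liu [12] study deep mean-field models, where convergence is local and rests on nondegeneracy of the tangent kernel. Capacity theorems [15, 17, 29] show that small interpolating networks exist, but not that gradient descent finds them.

**Width needed for convergence.** For arbitrary separated data, known results use polynomial width [3, 31] or a layer of width at least $N$ [16, 20]. Near-linear parameter counts are known for two-layer networks on random or well-spread inputs [9, 18]. The closest result is that of Bombari, Amani and Mondelli [6], who reach width $\tilde O(\sqrt N)$ for deep networks on independent, high-dimensional inputs with Lipschitz concentration. Agarwal, Awasthi and Kale [1] show that depth improves conditioning on worst-case data, at infinite or polynomial width.

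**Methods we build on.** Correlation maps and their expanding phase come from Poole et al. [25], and were studied for Transformers by Cowsik et al. [8]. We use Hermite expansions and matrix concentration for tangent kernels as in [18, 22], and the golfing scheme of Gross [11]. The two linear conditions for reaching the entropy are those of Thrampoulidis [26]. The final descent argument combines lazy scaling [7] with a comparator argument as in [14]. The main new ingredient is the propagation of dual vectors in Section 4.

## 3 Preliminaries and General Notation

**Corpus and loss.** A corpus is a list of documents over a vocabulary of size $V\ge2$. Every token after the first in a document is predicted from the prefix before it, called its context. Let $N$ be the number of predictions, $L\le N$ the largest context length, and $\mathcal C$ the set of distinct contexts.

Let $\pi_i$ be the fraction of predictions with context $i$, and $P_{ib}$ the frequency of token $b$ after $i$. The set of observed pairs $\Omega=\{(i,b):P_{ib}>0\}$ has at most $N$ elements. The cross-entropy of logits $F\in\mathbb R^{\mathcal C\times V}$ and its infimum are
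$$\ell(F)=-\sum_{(i,b)\in\Omega}\pi_iP_{ib}\log\mathrm{softmax}(F_i)_b,\qquad H=-\sum_{(i,b)\in\Omega}\pi_iP_{ib}\log P_{ib}.$$

**Architecture.** Token $a$ at position $t$ is embedded as $e_a+p_t\in\mathbb R^d$. We apply $D$ blocks of the form studied in [23]:
$$Y=\mathrm{LN}\big(X+A(X)XW_V\big),\qquad Z=\mathrm{LN}\big(Y+\sigma(YW_1)W_2\big).$$
Here $A(X)$ is the causally masked softmax of $XW_QW_K^\top X^\top/\sqrt d$, and LayerNorm has unit gain and zero bias. The activation is GELU, $\sigma(z)=z\Phi(z)$. The attention matrices are $d\times d$, and the hidden width is $m=4d$.

The logits $F_i(\theta)$ are the last output row on context $i$, multiplied by $U\in\mathbb R^{d\times V}$. The vector $\theta$ collects all weights. Because of the mask, each hidden row depends only on the corresponding prefix, so we index hidden states by $\mathcal C$.

**Initialization.** In the *Gaussian initialization*, entries are independent and centered, with these variances:

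| $e_a,\ p_t$ | $W_Q,\ W_K,\ W_1$ | $W_V$ | $W_2$ |
|---|---|---|---|
| $1/2$ | $1/d$ | $v^2/d$ | $1/m$ |

The matrix $U$ is any fixed matrix whose columns are orthonormal and orthogonal to the all-ones vector $\mathbf 1$.

The *mirrored initialization* is a point of the same architecture at width $2d$. It duplicates each embedding, replaces each block matrix $W$ by $\mathrm{diag}(W,W)$, divides the query matrices by $\sqrt2$, and uses the unembedding $\binom{U}{-U}$. Every hidden state then consists of two copies of the original one, so all logits vanish. The weights are not tied during training.

**Assumption 1.** The constant $v>0$ satisfies
$$1+v^2<\chi:=1+\frac1{8\sqrt3\,\pi+3},$$
for example $v=1/7$. For a sufficiently large constant $C_0$,
$$D=\lceil C_0\log N\rceil,\qquad C_0\big(\sqrt N\log^{3/2}N+V\log^2N\big)\le d\le N^2.$$

This assumption is in force throughout.

**Hessian decomposition.** For a fixed logit scale $\gamma$, the objective $\mathcal L(\theta)=\ell(\gamma F(\theta))$ has Hessian
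$$\nabla^2\mathcal L=\underbrace{\gamma^2\,(\partial F)^\top\nabla^2\ell\;\partial F}_{\text{outer (Gauss–Newton) term}}+\underbrace{\gamma\sum_{i,b}\partial_{ib}\ell\;\nabla^2F_{ib}}_{\text{functional term}}.\tag{1}$$

**Conventions.** We take $N$ sufficiently large. Constants $c,C>0$ may change between lines and never depend on the corpus or its size. We write
$$\varepsilon=\sqrt{\log N/d}\le N^{-1/4}.$$
An event is *likely* if it fails with probability $O(N^{-10})$. The proofs intersect $O(N^6)$ likely events in total. Thus, for each corpus, all conclusions hold together with probability at least $1-1/N$, which we call *high probability*.

We divide hidden rows by $\sqrt d$. In these units $\mathrm{LN}(s)=\Pi s/\|\Pi s\|$, where $\Pi$ projects onto $\mathbf 1^\perp$.

## 4 Curvature of the Deep Transformer

The Gram matrix of the hidden states has rank at most $d$. When $d\ll N$, it cannot inherit the positive definiteness of its infinite-width limit. We therefore track a different object.

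A *dual system* for unit vectors $x_i\in\mathbf 1^\perp$, $i\in\mathcal C$, is a family $u_i\in\mathbf 1^\perp$ with $\langle u_i,x_i\rangle=1$. It is *$K$-bounded* if $\|u_i\|^2\le K$ for all $i$. We write
$$\rho_{ij}=\langle x_i,x_j\rangle,\qquad \nu_{ij}=\langle u_i,x_j\rangle,\qquad \Gamma_{ij}=\langle u_i,u_j\rangle.$$
Primes denote the same quantities after a sublayer, including its residual connection and LayerNorm. Lemmas 1–3 and Theorem 4 concern the Gaussian initialization. In Lemmas 2 and 3 the implied constants may depend on $K$.

### 4.1 Self-Attention

The first attention sublayer distinguishes all contexts, though only slightly.

**Lemma 1 (Initial separation).** With high probability, the outputs of the first attention sublayer satisfy $1-\rho_{ij}\ge N^{-C}$ for all $i\ne j$.

Later attention sublayers can undo only a limited amount of separation, whatever their attention pattern.

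**Lemma 2 (Attention step).** Suppose the input of an attention sublayer has a $K$-bounded dual system, and both are independent of the sublayer's weights. With high probability, the output has a dual system such that, for some numbers $n_i\in[1,\sqrt{1+v^2}]$,
$$\nu'_{ij}=\frac{n_i}{n_j}\nu_{ij}+O(\varepsilon),\qquad \Gamma'_{ij}=n_in_j\Gamma_{ij}+O(\varepsilon),\qquad 1-\rho'_{ij}\ge(1-O(\varepsilon))\frac{1-\rho_{ij}}{n_in_j}.$$

The proofs are in Appendices B.1 and B.2.

### 4.2 Feed-Forward Network

For standard Gaussians $g,g'$ with correlation $\rho$, define
$$B=1+\mathbb E\sigma(g)^2,\qquad \kappa(\rho)=\frac{\rho+\mathbb E\,\sigma(g)\sigma(g')}{B}.$$
Lemma 11 shows that $\kappa(1)=1$, $\kappa'(1)=\chi$, and $1/3\le\kappa'\le\chi$ on $[-1,1]$.

**Lemma 3 (Feed-forward step).** Under the same hypothesis for a feed-forward sublayer, with high probability the output has a dual system such that
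$$\nu'_{ij}=\frac{\kappa'(\rho_{ij})}{\chi}\nu_{ij}+O(\varepsilon),\qquad |\Gamma'_{ij}|\le\frac{|\Gamma_{ij}|}{\chi}+|\nu_{ij}\nu_{ji}|+O(\varepsilon),$$
$$1-\rho'_{ij}\ge(1-O(\varepsilon))\,\kappa'(\rho_{ij})\,(1-\rho_{ij}).$$

The proof is in Appendix B.3. In both lemmas, the new dual system depends only on the input, the old system and the sublayer's weights.

The factor $\kappa'(\rho_{ij})$ cancels in the ratio $|\nu_{ij}|/(1-\rho_{ij})$. Up to the error terms, this ratio therefore shrinks by the factor $\chi$ for every pair of contexts, near or far.

### 4.3 Full Transformer

**Theorem 4 (Private directions).** Let $y_i$ be the inputs of the last feed-forward sublayer. With high probability there are vectors $u_i$, depending only on earlier weights, such that for all $i\ne j$,
$$\langle u_i,y_i\rangle=1,\qquad\|u_i\|\le C,\qquad|\langle u_i,y_j\rangle|\le C\varepsilon,\qquad|\langle u_i,u_j\rangle|\le C\varepsilon.$$
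The constant $C$ does not depend on $C_0$.

*Proof.* Start with $u_i=x_i$ after the first attention sublayer. Then apply Lemma 3 followed by Lemma 2, for $D-1$ rounds. Put $q=(1+v^2)/\chi<1$. One round gives
$$|\Gamma^{\rm new}_{ij}|\le q|\Gamma_{ij}|+2|\nu_{ij}\nu_{ji}|+O(\varepsilon).\tag{2}$$
For $i=j$ and large $N$, this reads $\Gamma^{\rm new}_{ii}\le q\Gamma_{ii}+3$. By induction all the systems, including those in the middle of a round, are $K$-bounded with $K=2+3/(1-q)$.

For $i\ne j$, let $R_{ij}=|\nu_{ij}|/(1-\rho_{ij})$. We claim that
$$\frac1{1-\rho_{ij}}\le2R_{ij}+8K.\tag{3}$$
This is immediate if $|\nu_{ij}|\ge1/2$. Otherwise
$$\tfrac12\le\langle u_i,x_i-x_j\rangle\le\sqrt{2K(1-\rho_{ij})},$$
which also gives (3).

Lemma 3 multiplies $R_{ij}$ by at most $(1+O(\varepsilon))/\chi$, and Lemma 2 multiplies it by at most $(1+O(\varepsilon))n_i^2$. Each also adds $O(\varepsilon)/(1-\rho_{ij})$. By (3), one round therefore gives
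$$R_{ij}^{\rm new}\le(q+O(\varepsilon))R_{ij}+O(\varepsilon).$$
Initially $R_{ij}\le N^C$ by Lemma 1. Since $\varepsilon\ge1/N$, after $O(\log N)$ rounds we have $|\nu_{ij}|\le2R_{ij}=O(\varepsilon)$, and this bound persists. After another $O(\log N)$ rounds, (2) gives $|\Gamma_{ij}|=O(\varepsilon)$. ∎

Let $J=\partial F_\Omega/\partial\theta$ be the Jacobian of the observed logits. For the squared loss on these logits, the outer term is $\gamma^2J^\top J$.

**Theorem 5 (Spectral gap of the outer term).** At either initialization, with high probability,
$$JJ^\top\succeq c\,d\,I.$$
Thus $J^\top J$ has rank $|\Omega|$, and its nonzero eigenvalues are at least $cd$. The bound already holds for the columns of $J$ belonging to the last $W_1$.

The proof is in Appendix B.4.

We also need upper bounds. The worst-case bound for one attention sublayer has order $\sqrt d$, and multiplying such bounds gives $N^{O(\log N)}$. The randomness of the weights reduces this to a polynomial.

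**Theorem 6 (Derivative bounds).** There is a deterministic $\Lambda=N^C$ with the following property. At either initialization $\theta_0$, with high probability, $F$ is smooth on the ball $\|\theta-\theta_0\|\le1/\Lambda$ and satisfies there
$$\|\partial F\|\le\Lambda,\qquad\|\partial^2F\|\le\Lambda.$$

The norms are operator norms of linear and bilinear maps between Euclidean spaces. The proof is in Appendix B.5.

## 5 Convergence of Gradient Descent

Theorem 5 controls the observed logits. Cross-entropy also involves the unobserved ones, which can greatly outnumber the parameters. One direction in weight space suppresses all of them at once.

**Proposition 7 (Linearized fit).** At the mirrored initialization, the following holds with high probability. For every $\delta\in(0,1)$, there is a perturbation $\xi$ of the last $W_1$ with
$$\|\xi\|\le(N/\delta)^C,\qquad \ell\big(\partial F(\theta_0)\,\xi\big)\le H+\delta/4.$$

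The proof is in Appendix B.6. We can now state the main result.

**Theorem 8 (Training at near-minimal size).** There is a constant $C_1$ such that, for every corpus, the following holds with high probability over the mirrored initialization. Let $\delta\in(0,1)$ and $\gamma\ge(N/\delta)^{C_1}$. Run gradient descent with step size $\eta=1/(3\gamma^2\Lambda^2)$ on all weights, or on any subset containing the last $W_1$.

1. **Next-token prediction.** For $\mathcal L=\ell(\gamma F)$, the loss reaches $H+\delta$ within $(N/\delta)^{C_1}$ steps.

2. **Regression.** For every $f^*\in[-1,1]^\Omega$ and $\mathcal L=\frac12\|\gamma F_\Omega-f^*\|^2$,
$$\mathcal L(\theta_t)\le\frac N2\Big(1-\frac1{4\Lambda^2}\Big)^{2t}\qquad\text{for all }t\ge0.$$

The proof is in Appendix B.7.

**Parameter count.** The mirrored model has $44Dd^2$ block weights and $2d(2V+L)$ embedding and unembedding weights. Take $V\le\sqrt{N/\log N}$ and the smallest allowed $d$. The blocks then hold $O(N\log^4N)$ weights for every $L$. If $L\le\sqrt N$, the same bound covers the whole model. For longer contexts it covers the trained weights once the position table is frozen.

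**Proposition 9 (Lower bounds on size).**

1. A locally Lipschitz model with fewer than $|\Omega|$ parameters fits only a null set of regression targets.

2. Consider the corpora made of $n$ documents, each a fixed start token followed by $L\ge10\log N$ arbitrary tokens, where $N=nL$. Suppose a family of autoregressive models attains loss at most $H+0.1$ on half of these corpora. Then it has at least $e^{0.4N}$ members. With $O(\log N)$ bits per weight, this requires at least $cN/\log N$ weights.

*Proof.* A locally Lipschitz image of a lower-dimensional Euclidean set is null, which proves the first claim.

For the second, the empirical model gives each document probability at least $1/n$. Hence $H\le(\log n)/L\le0.1$. A model with loss at most $0.2$ gives the corpus probability at least $e^{-0.2N}$. It can do so for at most $e^{0.2N}$ of the $V^N\ge2^N$ corpora. ∎

The second bound applies to the setting of Theorem 8. At $\gamma=(N/\delta)^{C_1}$, the trained weights are polynomially bounded and the loss is $2\gamma\Lambda$-Lipschitz near them. Rounding them to $O(\log(N/\delta))$ bits therefore costs at most $\delta$. Some restriction on precision is needed, because constructions such as [15] store many labels in one weight.

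**Corollary 10 (Networks without attention).** Fix $a>0$. Replace the contexts by any $N$ labeled unit vectors, in any dimension, with pairwise distances at least $N^{-a}$. Apply a frozen standard Gaussian map into $\mathbb R^d$, then LayerNorm, then $D$ blocks with attention removed. Theorems 4, 5, 6 and 8 hold, with constants depending on $a$.

*Proof.* Lemma 12, with zero residual component, shows that the embedded inputs satisfy $1-\rho_{ij}\ge N^{-2a}/4$. This replaces Lemma 1. The remaining proofs apply with the attention steps omitted. ∎

## 6 Discussion and Conclusion

Up to logarithmic factors, gradient descent can fit an arbitrary corpus at the size needed to store it. The proof assigns a role to each component of the block. Attention makes distinct contexts slightly different. The feed-forward sublayers, together with LayerNorm, amplify these differences into private directions. The last feed-forward matrix then supplies curvature for all observed pairs. The condition $1+v^2<\chi$ says that amplification outweighs the averaging done by attention.

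The result has limits. Theorem 8 is in the lazy regime, and we do not prove convergence at $\gamma=1$ from independent weights. The constants and the exponent in the running time are large. For ReLU the analogue of $\chi$ equals $1$, so our argument does not apply to it. Finally, the theorems concern training loss and make no claim about generalization.

## A Gaussian Preliminaries

### A.1 Standard properties

Below, $w$ is a standard Gaussian vector and $g$ is a standard Gaussian scalar.

**Property 1 (Concentration [28]).** Consider at least $d$ independent copies of a product of two variables with sub-Gaussian norms $a$ and $b$. Their average is likely within $Cab\varepsilon$ of its mean. A $k\times l$ matrix with independent $N(0,s^2)$ entries and $k,l\ge d$ likely has norm at most $2s(\sqrt k+\sqrt l)$.

**Property 2 (Integration by parts [13]).** For a smooth bounded vector field $X$ with bounded derivatives, put $\psi_X=\langle w,X\rangle-\operatorname{div}X$. For another such field $X'$ and a smooth Lipschitz function $f$,
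$$\mathbb E\,\psi_Xf=\mathbb E\langle X,\nabla f\rangle,\qquad \mathbb E\,\psi_X\psi_{X'}=\mathbb E\langle X,X'\rangle+\mathbb E\operatorname{tr}(\nabla X\,\nabla X').$$

**Property 3 (Hermite polynomials [13]).** Put $h_u(w)=\|u\|^5\mathrm{He}_5(\langle w,u\rangle/\|u\|)$. For a unit vector $y$ and a smooth $f$ with bounded derivatives,
$$\mathbb E\,h_u(w)f(\langle w,y\rangle)=\langle u,y\rangle^5\,\mathbb Ef^{(5)}(g),\qquad\mathbb E\,h_uh_{u'}=120\langle u,u'\rangle^5.$$
A polynomial $Q$ of degree $k$ in Gaussian variables satisfies $\|Q\|_{L^p}\le p^{k/2}\|Q\|_{L^2}$ for $p\ge2$.

**Property 4 (Rosenthal's inequality [24]).** For independent centered copies $X_1,\dots,X_n$ of $X$ and $p\ge2$,
$$\Big\|\sum_kX_k\Big\|_{L^p}\le C\big(\sqrt{pn}\,\|X\|_{L^2}+p\,n^{1/p}\|X\|_{L^p}\big).$$

**Property 5 (Matrix Chernoff bound [27]).** Let $S$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $r$. If $\mathbb ES\succeq\mu I$, then $S\succeq\mu I/2$ except with probability $ne^{-\mu/(8r)}$.

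**Property 6 (Schur products).** If $G\succeq0$ and $aI\preceq S\preceq bI$, then the entrywise product satisfies $a\operatorname{diag}(G)\preceq S\circ G\preceq b\operatorname{diag}(G)$.

### A.2 GELU and LayerNorm

**Lemma 11 (GELU).** All derivatives of $\sigma$ of positive order are bounded, $|\sigma''|\le1$, and $\sigma_6:=\mathbb E\sigma^{(6)}(g)\ne0$. Moreover $\kappa'(1)=\chi$, and on $[-1,1]$,
$$B\kappa'(\rho)=1+\mathbb E\,\sigma'(g)\sigma'(g'),\qquad \tfrac13\le\kappa'(\rho)\le\chi,\qquad1-\kappa(\rho)\ge\kappa'(\rho)(1-\rho).$$

*Proof.* Let $\varphi=\Phi'$. Then $\sigma'=\Phi+z\varphi$ and $\sigma''=(2-z^2)\varphi=\varphi-\varphi''$, which gives the bounds on derivatives.

For even $k$, $\mathbb E\varphi^{(k)}(g)$ is the $k$-th derivative at zero of $(\varphi*\varphi)(z)=e^{-z^2/4}/(2\sqrt\pi)$. Hence $\sigma_6=(\frac34+\frac{15}8)/(2\sqrt\pi)\neq0$.

Integration by parts, with $\mathbb E\Phi(g)^2=1/3$ and $\int\varphi^3=1/(2\sqrt3\pi)$, gives
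$$\mathbb E\sigma^2=\frac13+\frac1{2\sqrt3\pi},\qquad\mathbb E(\sigma')^2=\mathbb E\sigma^2+\frac1{6\sqrt3\pi}<\frac12.$$
The formula for $\kappa'$ follows from the Hermite expansion of $\sigma$. These values give $\kappa'(1)=\chi$, and Cauchy–Schwarz gives $1/3\le\kappa'\le\chi$.

Finally, $\sigma(z)-z/2$ is even. The power series of $\kappa$ therefore has nonnegative coefficients and no odd powers beyond the first. Thus $\kappa$ is convex on $[-1,1]$, and $\kappa(1)=1$ gives the last inequality. ∎

For nonzero vectors $\xi,\zeta$ we use the identity
$$1-\cos(\xi,\zeta)=\min_{t>0}\frac{\|t\xi-\zeta/t\|^2}{2\|\xi\|\|\zeta\|}.\tag{4}$$
It shows that changing all squared norms on their span by factors $1+O(\varepsilon)$ changes $1-\cos$ by such a factor, however small the angle.

**Lemma 12 (Residual connection and LayerNorm).** Let $W\in\mathbb R^{k\times d}$ have independent $N(0,1/d)$ entries. Define $\mathcal W(x,h)=x+\Pi W^\top h$ on $\mathbf 1^\perp\times\mathbb R^k$. For fixed nonzero $\xi,\zeta$, it is likely that
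$$\langle\mathcal W\xi,\mathcal W\zeta\rangle=\langle\xi,\zeta\rangle+O(\varepsilon\|\xi\|\|\zeta\|),\qquad1-\cos(\mathcal W\xi,\mathcal W\zeta)=(1+O(\varepsilon))(1-\cos(\xi,\zeta)).$$

*Proof.* The vector $\Pi W^\top h$ has law $N(0,\|h\|^2\Pi/d)$. Gaussian and chi-squared tails show that, for fixed $(x,h)$, it is likely that
$$\|\mathcal W(x,h)\|^2=(1+O(\varepsilon))(\|x\|^2+\|h\|^2).$$
Apply this to an orthonormal basis of $\mathrm{span}(\xi,\zeta)$ and to the sum of the basis vectors. Polarization extends the estimate to the whole span, and (4) finishes the proof. ∎

## B Proofs of the Theorems

### B.1 Proof of Lemma 1

In normalized units the embeddings are independent $N(0,I/(2d))$ vectors. It is likely that their squared norms are $1/2+O(\varepsilon)$ and their pairwise inner products are $O(\varepsilon)$, both before and after applying $\Pi$.

For a context $i=(a_1,\dots,a_T)$, put $\bar e_i=e_{a_T}+p_T$. Its attention average is
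$$\mu_i=\sum_{t\le T}\alpha_t(e_{a_t}+p_t),\qquad\alpha_t\propto\exp\langle r,e_{a_t}+p_t\rangle,\qquad r=\sqrt d\,W_KW_Q^\top\bar e_i.$$
In particular $\|\mu_i\|\le2$. By Lemma 12 with $W=W_V/v$, it suffices to bound $1-\cos(\xi_i,\xi_j)$ from below, where $\xi_i=(\Pi\bar e_i,v\mu_i)$.

If $i$ and $j$ differ in length or in their last token, then $\cos(\Pi\bar e_i,\Pi\bar e_j)\le1/2+O(\varepsilon)$. Keeping only the first component in the numerator of (4) gives a constant lower bound.

Otherwise $j=(a'_1,\dots,a'_T)$ has $\bar e_j=\bar e_i$ and the same vector $r$. Call its attention weights $\alpha'_t$. For every $t>0$,
$$\|\mu_i-\mu_j\|\le\|t\mu_i-\mu_j/t\|+2|t-1/t|\le C\|t\xi_i-\xi_j/t\|.$$
It therefore suffices to prove $\|\mu_i-\mu_j\|\ge N^{-C}$.

Choose $s<T$ with $a_s\ne a'_s$. Given the embeddings and $W_Q$, the vector $r$ is isotropic Gaussian, with coordinate variance $\|W_Q^\top\bar e_i\|^2$. This variance is likely $1+O(\varepsilon)$. It is thus likely that all scores are $O(\sqrt{\log N})$, so that $\alpha_t,\alpha'_t\ge N^{-2}$. It is also likely that
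$$\Big|\log\frac{\alpha_s}{\alpha_T}-\log\frac{\alpha'_s}{\alpha'_T}\Big|=|\langle r,e_{a_s}-e_{a'_s}\rangle|\ge N^{-10}.$$
Hence $|\alpha_t-\alpha'_t|\ge N^{-12}/2$ for $t=s$ or $t=T$. The differences sum to zero, so some $t<T$ has $|\alpha_t-\alpha'_t|\ge N^{-13}/2$.

Now condition only on the token embeddings, $p_T$, $W_Q$, $W_K$, and the scalars $\langle r,p_t\rangle$ for $t<T$. These determine $r$, $\alpha$ and $\alpha'$. The components of $p_1,\dots,p_{T-1}$ orthogonal to $r$ remain independent Gaussians. On the event just established, the coordinate of $\mu_i-\mu_j$ along a fixed unit vector orthogonal to $r$ is Gaussian with variance
$$\frac1{2d}\sum_{t<T}(\alpha_t-\alpha'_t)^2\ge N^{-29}.$$
Its absolute value is likely at least $N^{-25}$. ∎

### B.2 Proof of Lemma 2

Condition on the input, the dual system, $W_Q$ and $W_K$. The attention average $\mu_i$ is a convex combination of unit vectors, so $\|\mu_i\|\le1$. Put $\xi_i=(x_i,v\mu_i)$ and $n_i=\|\xi_i\|$.

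With $W=W_V/v$, the centered input of LayerNorm is $s_i=\mathcal W\xi_i$. Apply Lemma 12 to the vectors $\xi_i$ and $(u_i,0)$. This gives
$$\|s_i\|=n_i+O(\varepsilon),\qquad\langle u_i,s_j\rangle=\nu_{ij}+O(\varepsilon).$$
The output is $x'_i=s_i/\|s_i\|$. Setting $u'_i=u_i/\langle u_i,x'_i\rangle$ yields the first two estimates.

Cauchy–Schwarz gives $n_in_j\ge1+v^2\langle\mu_i,\mu_j\rangle$. Hence
$$1-\cos(\xi_i,\xi_j)=\frac{n_in_j-v^2\langle\mu_i,\mu_j\rangle-\rho_{ij}}{n_in_j}\ge\frac{1-\rho_{ij}}{n_in_j}.$$
Lemma 12 transfers this bound to the outputs. ∎

### B.3 Proof of Lemma 3

Let $w_1,\dots,w_m$ be the columns of $\sqrt d\,W_1$. They are independent standard Gaussian vectors. Abbreviate $\sigma_i(w)=\sigma(\langle w,x_i\rangle)$, and define $\sigma'_i$ and $\sigma''_i$ likewise.

**Step 1: the dual vectors.** Apply Property 2 to the field $\sigma'_i(w)u_i$. Since $\langle u_i,x_i\rangle=1$, the associated function is
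$$\psi_i(w)=\sigma'_i(w)\langle w,u_i\rangle-\sigma''_i(w).$$
Define
$$\xi_i=\big(x_i,\;m^{-1/2}(\sigma_i(w_k))_{k\le m}\big),\qquad\zeta_i=\big(u_i,\;m^{-1/2}(\psi_i(w_k))_{k\le m}\big).$$
Property 2 and Lemma 11 give
$$\mathbb E\langle\xi_i,\xi_j\rangle=B\kappa(\rho_{ij}),\qquad\mathbb E\langle\zeta_i,\xi_j\rangle=B\kappa'(\rho_{ij})\nu_{ij},$$
$$\mathbb E\langle\zeta_i,\zeta_j\rangle=B\kappa'(\rho_{ij})\Gamma_{ij}+\nu_{ij}\nu_{ji}\,\mathbb E\sigma''_i\sigma''_j.$$
The variables $\sigma_i$ and $\psi_i$ have bounded sub-Gaussian norms. Each inner product is therefore likely within $O(\varepsilon)$ of its mean. By Lemma 12 with $W=\sqrt{m/d}\,W_2$, the same holds after applying $\mathcal W$.

The centered input of LayerNorm is $s_i=\mathcal W\xi_i$, and $\|s_i\|=\sqrt B+O(\varepsilon)$. Put
$$x'_i=\frac{s_i}{\|s_i\|},\qquad u'_i=\frac{\mathcal W\zeta_i}{\langle\mathcal W\zeta_i,x'_i\rangle}.$$
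The last denominator is $\sqrt B\chi+O(\varepsilon)$. The estimates for $\nu'$ and $\Gamma'$ follow, using $0<\kappa'\le\chi$ and $|\sigma''|\le1$.

**Step 2: the angles.** Put $\xi_\pm=\xi_i\pm\xi_j$, so that $\mathbb E\langle\xi_+,\xi_-\rangle=0$.

The variable $\sigma_i-\sigma_j$ has sub-Gaussian norm at most $C\|x_i-x_j\|\le C(\mathbb E\|\xi_-\|^2)^{1/2}$. The variable $\sigma_i+\sigma_j$ has bounded sub-Gaussian norm, and $\mathbb E\|\xi_+\|^2\ge(2\mathbb E\sigma)^2=1/\pi$.

Apply Property 1 to the three inner products of $\xi_+$ and $\xi_-$. It shows that, likely, every linear combination of $\xi_i$ and $\xi_j$ has squared norm within a factor $1+O(\varepsilon)$ of its mean. By (4) and Lemma 12,
$$1-\rho'_{ij}=(1+O(\varepsilon))(1-\kappa(\rho_{ij})).$$
The last inequality of Lemma 11 completes the proof. ∎

### B.4 Proof of Theorem 5

Condition on the weights before the last feed-forward sublayer, on the event of Theorem 4. Write $\nu_{ij}=\langle u_i,y_j\rangle$ and $\sigma'_i(w)=\sigma'(\langle w,y_i\rangle)$.

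Let $w_k$ be the columns of $\sqrt d\,W_1$ in that sublayer, and put $g_{kb}=\sqrt m\,(W_2U)_{kb}$. The entries of the $w_k$ and the $g_{kb}$ are independent standard Gaussians. For $\Delta=(\Delta_k)_{k\le m}$ with $\Delta_k\in\mathbb R^d$, define
$$(\mathcal J\Delta)_{ib}=\frac1{\sqrt m}\sum_kg_{kb}\,\sigma'_i(w_k)\langle\Delta_k,y_i\rangle.$$
Let $\mathcal J_\Omega$ consist of the rows indexed by $\Omega$. Put $\tau=V+N\varepsilon^2$. Assumption 1 and Theorem 4 give
$$m\ge C_0\tau\log^2N,\qquad\varepsilon^2\tau=o(1),\qquad\sum_{(j,b)\in\Omega}(\nu_{ij}^2+\nu_{ji}^2)\le C\tau\quad\text{for each }i.\tag{5}$$
The constants in Steps 1–3 do not depend on $C_0$.

**Step 1: test functions.** Put $h_j=h_{u_j}/\sigma_6$. Since $N\varepsilon^5=o(1)$, Property 3 and Theorem 4 give
$$\mathbb E\,h_j\sigma'_i=\nu_{ji}^5,\qquad\mathbb E\Big(\sum_j\alpha_jh_j\Big)^2\le C\|\alpha\|^2.\tag{6}$$
The matrix $(\nu_{ji}^5)$ is within $o(1)$ of the identity in operator norm. Hence
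$$\mathbb E\Big[\sum_j\alpha_jh_j\sum_i\alpha_i\sigma'_i\Big]\ge\|\alpha\|^2/2.$$
By Cauchy–Schwarz and (6), the matrix $\Sigma=(\mathbb E\sigma'_i\sigma'_j)_{i,j\in\mathcal C}$ satisfies $\Sigma\succeq cI$.

**Step 2: damping shared directions.** Let $Y$ have one row $y_i$ for each $(i,b)\in\Omega$. Put
$$M=(I+Y^\top Y/\tau)^{-1}\preceq I,\qquad G=YMY^\top.$$
Then $\|G\|\le\tau$. By Cauchy–Schwarz and (5), each diagonal entry of $G$ satisfies
$$y_i^\top My_i\ge\frac{\langle u_i,y_i\rangle^2}{u_i^\top M^{-1}u_i}=\frac1{\|u_i\|^2+\|Yu_i\|^2/\tau}\ge c.$$

**Step 3: concentration.** Let $\tilde{\mathcal J}$ be $\mathcal J_\Omega$ precomposed with $M^{1/2}$ on every $\Delta_k$. Then
$$\mathcal J_\Omega\mathcal J_\Omega^\top\succeq\tilde{\mathcal J}\tilde{\mathcal J}^\top=\frac1m\sum_kT_kGT_k,\qquad T_k=\operatorname{diag}\big(g_{kb}\sigma'_i(w_k)\big)_{(i,b)\in\Omega}.$$
Multiply the $k$-th summand by the indicator of $\max_b|g_{kb}|\le C\sqrt{\log N}$. This only decreases the sum, and each summand now has norm at most $C\tau\log N$.

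By sign symmetry, the mean of a truncated summand is $S\circ G$, where $S$ is block diagonal in the token index $b$. Each block is a principal submatrix of $\Sigma$ times a number at least $1/2$. Property 6 and Step 2 give $S\circ G\succeq cI$.

By Property 5 and (5), for large $C_0$ it is likely that
$$\mathcal J_\Omega\mathcal J_\Omega^\top\succeq\tilde{\mathcal J}\tilde{\mathcal J}^\top\succeq cI.\tag{7}$$

**Step 4: the final LayerNorm.** Let $s_i$ be its centered input in the Gaussian network, and put $z_i=s_i/\|s_i\|$. Appendix B.3 gives $\|s_i\|\in[1,2]$.

In the mirrored network, perturb the upper-left block of the last $W_1$ by the matrix with columns $\Delta_k/\sqrt d$. The logits equal $U^\top$ applied to the difference of the two halves of the LayerNorm input, divided by the standard deviation of that input. The difference vanishes at initialization. The derivative of $F_{ib}$ in this direction is therefore
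$$(\mathcal J\Delta)_{ib}/\|s_i\|.\tag{8}$$
The perturbation has norm $\|\Delta\|/\sqrt d$, so (7) proves the theorem in this case.

In the Gaussian network, the corresponding derivative is
$$\frac1{\|s_i\|}\Big((\mathcal J\Delta)_{ib}-\sum_kE_{ib,k}\langle\Delta_k,y_i\rangle\Big),\qquad E_{ib,k}=\langle U_b,z_i\rangle\,(W_2z_i)_k\,\sigma'_i(w_k),$$
where $U_b$ is the $b$-th column of $U$.

The unconditional law of the hidden states is invariant under orthogonal maps fixing $\mathbf 1$. Thus $z_i$ is uniform on the unit sphere of $\mathbf 1^\perp$, and it is likely that $|\langle U_b,z_i\rangle|\le C\varepsilon$. Since $\|W_2\|\le C$ is also likely, the rows of $E$ have norm $O(\varepsilon)$.

After precomposition with $M^{1/2}$, the correction term has Gram matrix $(EE^\top)\circ G$. By Property 6 and (5), its norm is $O(\varepsilon^2\tau)=o(1)$. The lower bound (7) for $\tilde{\mathcal J}$ therefore survives the correction. ∎

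### B.5 Proof of Theorem 6

Call a sublayer *regular* if its weight matrices have norm at most $C$ and its centered LayerNorm inputs have norm at least $1/2$. By Property 1 and Appendices B.1–B.3, all sublayers are regular with high probability.

**Step 1: Jacobians between sublayers.** Start with a coordinate tangent vector at the output of some sublayer. Propagate it forward at $\theta_0$, and set it to zero upon meeting a sublayer that is not regular. Write $(\xi_i)_{i\in\mathcal C}$ for its value at the input of a later sublayer. This value is independent of that sublayer's weights.

A regular feed-forward sublayer gives $\|\xi'_i\|\le C\|\xi_i\|$.

For attention, let $j$ range over the $T$ prefixes of $i$. Let $S_{ij}$ be the scores and $\dot S_{ij}$ their derivatives along $\xi$. The derivative of the attention average is
$$\sum_jA_{ij}\big(\xi_j+\dot S_{ij}(x_j-\mu_i)\big).$$
Hence
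$$\|\xi'_i\|^2\le C\|\xi_i\|^2+C\sum_jA_{ij}\big(\|\xi_j\|^2+\dot S_{ij}^2\big).\tag{9}$$

Condition on all earlier weights. For fixed vectors $x,y$, the variable $\sqrt d\,\langle W_Q^\top x,W_K^\top y\rangle$ has the law of $\|x\|\|y\|\Theta$, where
$$\mathbb Ee^{t\Theta}=(1-t^2/d)^{-d/2}\le C\qquad(|t|\le4).$$
The variable $\dot S_{ij}$ is a sum of two such terms. In the mirrored network the same is true after averaging the two halves of each tangent vector. Therefore
$$\mathbb E\dot S_{ij}^4\le C(\|\xi_i\|+\|\xi_j\|)^4.$$

Let $\bar S_i$ be the mean of the $T$ scores. Jensen's inequality gives $A_{ij}\le T^{-1}e^{S_{ij}-\bar S_i}$. The exponent is a term of the same kind with $\|x\|\|y\|\le2$, so $\mathbb EA_{ij}^2\le C/T^2$. Cauchy–Schwarz in (9) now gives the conditional bound
$$\mathbb E\|\xi'_i\|^2\le C\|\xi_i\|^2+\frac CT\sum_j\|\xi_j\|^2.$$

Thus $\max_i\mathbb E\|\xi_i\|^2$ grows by at most a constant factor per sublayer, and by at most $C^{2D}=N^{O(1)}$ overall. Sum over contexts and starting coordinates, and apply Markov's inequality. With high probability, every Jacobian from one sublayer output to a later one has norm at most $N^C$.

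**Step 2: a neighborhood of the initialization.** Stack the outputs of all sublayers in a vector $h$, and write the forward pass as $h=f(h,\theta)$. The blocks of $(I-\partial_hf)^{-1}$ are identities, zeros and the Jacobians of Step 1.

With high probability the weights have polynomial size and the LayerNorm denominators are bounded below. Softmax and GELU have polynomially bounded derivatives. Hence there is $\Lambda_0=N^C\ge8$ with two properties:

- $\|(I-\partial_hf)^{-1}\|\le\Lambda_0$ at $(h_0,\theta_0)$.
- $\|\partial f\|,\|\partial^2f\|\le\Lambda_0$ within distance $1/\Lambda_0$ of that point.

Within distance $1/(2\Lambda_0^2)$, a Neumann series bounds the inverse by $2\Lambda_0$. It follows that $\|\partial_\theta h\|\le2\Lambda_0^2$ there. By continuity along line segments, $(h(\theta),\theta)$ stays in this region whenever $\|\theta-\theta_0\|\le\Lambda_0^{-5}$. On that ball,
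$$\partial^2_\theta h=(I-\partial_hf)^{-1}\,\partial^2f\big[(\partial_\theta h,I),(\partial_\theta h,I)\big]$$
has norm at most $18\Lambda_0^6$. Since $F$ is bilinear in $h$ and the unembedding, the theorem follows. ∎

### B.6 Proof of Proposition 7

We keep the notation and conditioning of Appendix B.4. We first construct $\Delta^0$ with $\|\Delta^0\|\le N^C$ such that
$$(\mathcal J\Delta^0)_{ib}=1\ \text{ on }\Omega,\qquad|(\mathcal J\Delta^0)_{ib}|\le\tfrac12\ \text{ off }\Omega.\tag{10}$$
Choose $r=\lceil\log N\rceil$ disjoint groups of $n=\lfloor m/r\rfloor$ neurons.

**Step 1: one group.** Let $\alpha$ be supported on $\Omega$ and independent of the group. For $k$ in the group, set
$$\Delta_k=\frac{\sqrt m}{n}\sum_{(j,a)\in\Omega}\alpha_{ja}\,g_{ka}\,h_j(w_k)\,u_j,$$
and set the other $\Delta_k$ to zero. Then $(\mathcal J\Delta)_{ib}$ is the average of $n$ independent copies of
$$X=g_b\,\sigma'_i(w)\,Q,\qquad Q=\sum_{(j,a)\in\Omega}\alpha_{ja}\,\nu_{ji}\,g_a\,h_j(w).$$
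By (5) and (6),
$$\mathbb EX=\sum_j\alpha_{jb}\nu_{ji}^6=\alpha_{ib}+O(N\varepsilon^6\|\alpha\|_\infty),\qquad\mathbb EQ^2\le C\sum_{(j,a)\in\Omega}\alpha_{ja}^2\nu_{ji}^2\le C\tau\|\alpha\|_\infty^2.$$
The polynomial $Q$ has degree six. Property 3 and Hölder's inequality give $\|X\|_{L^p}\le Cp^{7/2}\sqrt\tau\,\|\alpha\|_\infty$ for $p\ge2$.

Apply Property 4 and Markov's inequality with $p=10\log N$. It is likely that
$$|(\mathcal J\Delta)_{ib}-\alpha_{ib}|\le C\Big(N\varepsilon^6+\sqrt{\frac{\tau\log N}n}+\frac{\sqrt\tau\log^{9/2}N}n\Big)\|\alpha\|_\infty.$$
The constant here does not depend on $C_0$. The first and third terms tend to zero, and the second is $O(C_0^{-1/2})$ by (5). For large $C_0$ we obtain
$$\|\mathcal J\Delta-\alpha\|_\infty\le\|\alpha\|_\infty/8,\tag{11}$$
where the norm includes the pairs outside $\Omega$. Markov's inequality also shows that $\|\Delta\|\le N^C\|\alpha\|_\infty$ is likely.

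**Step 2: iteration.** Start with $\alpha=\mathbf 1_\Omega$. After each group, replace $\alpha$ by the restriction of $\alpha-\mathcal J\Delta$ to $\Omega$. This residual is independent of the unused groups.

Sum the $r$ perturbations. By (11), the remaining error on $\Omega$ is at most $8^{-r}\le N^{-2}$ per entry. The entries off $\Omega$ are at most $\sum_{t\ge1}8^{-t}=1/7$ in absolute value.

By (7), a further perturbation of norm $O(N^{-3/2})$ removes the error on $\Omega$ exactly. The rows of $\mathcal J$ likely have norm $O(1)$, so this changes the other entries by $o(1)$. This proves (10).

**Step 3: the frequencies.** On $\Omega$ we have $P_{ib}\ge1/N$. By (7), there is $\Delta^1$ of norm $O(\sqrt N\log N)$ with $(\mathcal J\Delta^1)_{ib}=\|s_i\|\log P_{ib}$ on $\Omega$. All entries of $\mathcal J\Delta^1$ are at most $N$ in absolute value.

Take $\Delta=\Delta^1+\lambda\Delta^0$ with $\lambda=2N+4\log(4V/\delta)$. Subtract $\lambda/\|s_i\|$ from every linearized logit (8) of context $i$, which leaves the softmax unchanged. The resulting logits equal $\log P_{ib}$ on $\Omega$. Off $\Omega$ they are at most
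$$-\frac{\lambda/2-N}{\|s_i\|}\le-\log\frac{4V}\delta.$$
The loss is therefore at most $H+\log(1+\delta/4)$. ∎

### B.7 Proof of Theorem 8

We work in the ball of Theorem 6, and recall that $F(\theta_0)=0$. Freezing weights other than the last $W_1$ preserves Theorems 5 and 6 and Proposition 7.

**Next-token prediction.** We have $\|\nabla\ell\|\le2$ and $0\preceq\nabla^2\ell\preceq I$. By (1),
$$-2\gamma\Lambda\,I\preceq\nabla^2\mathcal L\preceq3\gamma^2\Lambda^2I=\eta^{-1}I.\tag{12}$$

Take $\xi$ from Proposition 7, let $R=(N/\delta)^C\ge1$ bound its norm, and put $\theta^*=\theta_0+\xi/\gamma$. Choose $C_1$ so that $\gamma\ge8\Lambda R^2/\delta$. Taylor's theorem gives
$$\mathcal L(\theta^*)\le H+\delta/4+\Lambda R^2/\gamma\le H+3\delta/8.$$

Suppose $\|\theta_t-\theta^*\|\le R/\gamma$, as holds at $t=0$. The next step has length at most $2\eta\gamma\Lambda\le1/\gamma$. Hence $\theta_t$ and $\theta_{t+1}$ lie within $3R/\gamma\le3/(8\Lambda)$ of $\theta_0$. The two sides of (12) give
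$$\langle\nabla\mathcal L(\theta_t),\theta_t-\theta^*\rangle\ge\mathcal L(\theta_t)-\mathcal L(\theta^*)-\frac{\Lambda R^2}\gamma\ge\mathcal L(\theta_t)-H-\frac\delta2,$$
$$\eta\|\nabla\mathcal L(\theta_t)\|^2\le2\big(\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})\big).$$
Expanding the square, we obtain
$$\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-2\eta\big(\mathcal L(\theta_{t+1})-H-\delta/2\big).$$
While $\mathcal L(\theta_{t+1})>H+\delta$, the squared distance drops by at least $\eta\delta$, and the induction continues. This can happen at most $R^2/(\gamma^2\eta\delta)=3\Lambda^2R^2/\delta$ times. The first claim follows for large $C_1$.

**Regression.** Choose $C_1$ so that also $\gamma\ge2\Lambda^2\sqrt N$. By Theorems 5 and 6, the $|\Omega|$ singular values of $J(\theta)$ lie in $[\sqrt{cd}-1,\Lambda]\subseteq[1,\Lambda]$ throughout the ball.

Let $r_t=\gamma F_\Omega(\theta_t)-f^*$, so that $\|r_0\|\le\sqrt N$. Step $t$ has length at most $\|r_t\|/(3\gamma\Lambda)$. Assume that $\|r_s\|\le\sqrt N\,(1-1/(4\Lambda^2))^s$ for all $s\le t$. The path up to $\theta_{t+1}$ then has length at most
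$$\frac{4\Lambda^2\sqrt N}{3\gamma\Lambda}<\frac1\Lambda,$$
so it stays in the ball. Taylor's theorem gives
$$\|r_{t+1}\|\le\Big(1-\frac1{3\Lambda^2}\Big)\|r_t\|+\frac{\|r_t\|^2}{18\gamma\Lambda}\le\Big(1-\frac1{4\Lambda^2}\Big)\|r_t\|.$$
This closes the induction and proves the second claim. ∎
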